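\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\MDR}{\mathrm{MDR}}
\newcommand{\RW}{R_{\mathrm{FWER}}}
\newcommand{\RD}{R_{\mathrm{FDR}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:}}{$\parallel$\medskip}

\begin{document}

\title{Multiple Decision Functions with Nearly Minimal Missed Discovery Rate under Strong FWER and FDR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the smallest missed discovery rate (MDR) compatible with strong control of the family-wise error rate (FWER) in $M$ independent testing problems. The problems may all be different, their hypotheses may be arbitrary dominated families, and $M$ is any finite number. The answer is a modulus defined by convex programs that involve only separate tests. We also give a class of multiple decision functions with finite-sample FWER control at $q$. It contains a member whose MDR is at most $1+\eta$ times that of every procedure with strong control at $c_\eta q$, where $c_\eta>0$ depends on $\eta$ alone. A parallel theorem holds for the false discovery rate (FDR), with an additional term that is exponentially small in the expected number of false nulls. Neither class of Pe\~na, Habiger and Wu has this property when built from separate tests.
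\end{abstract}

\noindent{\bf Keywords and Phrases:} false discovery rate; family-wise error rate; Hellinger transform; minimax theorem; missed discovery rate; non-exchangeable hypotheses; strong control.

\section{Introduction}

A high-throughput study typically ends with $M$ pairs of hypotheses $(H_{m0},H_{m1})$ to be decided at once. These problems are seldom alike, since sample sizes, effect sizes and even the form of the null may vary with $m$. The analyst requires the FWER, or the FDR of \cite{BH}, to be controlled whichever nulls are true, and would like to miss as few discoveries as possible. Pe\~na, Habiger and Wu \cite{PHW}, continuing \cite{PHW11}, built two classes of multiple decision functions (MDFs) for this purpose. Each member applies a nested family of tests to every hypothesis and picks the sizes through a crossing time. They proposed to search these classes for an MDF with optimal MDR, and left the general choice of tests and sizes open.

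Behind that proposal lies a more basic question. How small can the MDR be when {\em every} procedure with strong control is allowed, and does one manageable class come close in every problem? The exact optimum solves an infinite linear program \cite{RHPA}, with $2^M-1$ error constraints even for simple hypotheses. Recent algorithms treat exchangeable simple hypotheses \cite{SPOT}, or procedures acting separately on prespecified blocks \cite{BOOST}. Optimal weighting \cite{Spj,RvW,PHW11} handles heterogeneity, but its optimality is relative to other weighted rules. We know of no earlier description of the unrestricted optimum for general non-exchangeable problems.

This paper gives such a description for independent data, up to constants that depend on neither $M$ nor the model. Suppose we had to bound the expected number of false discoveries only under those product priors that are hard to tell from the distribution at which power is sought. Separate tests for this easier task come from a convex program. We show that no procedure with strong control can do much better than these tests. We then show that the dual of the program supplies statistics that make them valid everywhere. The resulting MDFs again consist of nested tests and a crossing time, but the crossing time is of a new kind.

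\section{Mathematical Setting}

Let $\mathcal{M}=\{1,\ldots,M\}$. For $m\in\mathcal{M}$, the observable $X_m$ takes values in a $\sigma$-finite measure space $(\mathcal{X}_m,\mathcal{F}_m,\nu_m)$. The hypotheses $H_{m0}$ and $H_{m1}$ are nonempty families $\mathcal{Q}_{m0}$ and $\mathcal{Q}_{m1}$ of probability measures with $\nu_m$-densities. For a finite measure $Q$, we write $\dot Q$ for its density and $Q(f)=\int f\,dQ$. A {\em test} is a measurable function with values in $[0,1]$.

A {\em state} $\Pr$ consists of a partition $\mathcal{M}=\mathcal{M}_0\cup\mathcal{M}_1$ and a law $Q_m\in\mathcal{Q}_{mi}$ for each $m\in\mathcal{M}_i$. Our one structural assumption is the following.
\begin{itemize}
\item[(I)] Under every state the $X_m$ are independent, with laws $Q_m$.
\end{itemize}
Let $U_1,\ldots,U_M$ be independent standard uniform randomizers. An MDF is any measurable $\{0,1\}^M$-valued function $\delta$ of all the $X_m$ and $U_m$. Put $S=\sum_m\delta_m$ and $S_0=\sum_{m\in\mathcal{M}_0}\delta_m$. The MDF {\em strongly controls} the FWER at $q$ if $\Pr\{S_0\ge1\}\le q$ in every state, and the FDR at $q$ if $E_\Pr\{S_0/\max(S,1)\}\le q$ in every state.

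To specify where power is sought, fix $p_m\in[0,1]$ with $\mu=\sum_mp_m>0$. For $i=0,1$, fix a nonempty convex set $\mathcal{G}_{mi}$ of finite mixtures of members of $\mathcal{Q}_{mi}$. A {\em target} is a collection $T=((W_m,G_m):m\in\mathcal{M})$ with
\[
W_m=p_mG_{m1},\qquad G_m=(1-p_m)G_{m0}+W_m,\qquad G_{mi}\in\mathcal{G}_{mi}.
\]
Under $T$, independently over $m$, the null $H_{m0}$ is false with probability $p_m$, and $X_m$ has law $G_{m1}$ or $G_{m0}$ accordingly. The targets form a convex set $\mathcal{T}$, and our criterion is
\begin{equation}
\MDR(\delta)=\sup_{T\in\mathcal{T}}\frac1\mu E_T\Big\{\sum_{m\in\mathcal{M}_1}(1-\delta_m)\Big\}.
\end{equation}
Singleton sets $\mathcal{G}_{mi}$ with $p_m\in\{0,1\}$ give the MDR at a fixed state, as in Section 6 of \cite{PHW}. Fractional $p_m$ give two-groups models, and larger sets give minimax criteria. Error control is always required over all states. We denote by $\RW(q)$ and $\RD(q)$ the infimum of $\MDR(\delta)$ over all MDFs that strongly control the respective rate at $q$.

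Closeness will be measured by the divergences
\begin{equation}
D_k(Q,G)=\Big(1+\frac1k\Big)\Big(1-\int\dot Q^{k/(k+1)}\dot G^{1/(k+1)}\,d\nu\Big),\quad k=1,2,\ldots.
\end{equation}
The first of these is the squared Hellinger distance $\int(\dot Q^{1/2}-\dot G^{1/2})^2d\nu$.

Let $\mathcal{K}_m$ be the convex hull of the pairs $(Q,Q)$ with $Q\in\mathcal{Q}_{m0}$ and the pairs $(0,Q)$ with $Q\in\mathcal{Q}_{m0}\cup\mathcal{Q}_{m1}$. Thus $(N,Q)\in\mathcal{K}_m$ means that $Q$ is a finite mixture of laws in the model and that $N$ is a portion of its null part. The $k$th {\em neighborhood} of the targets is
\[
\mathcal{B}_k=\Big\{((N_m,Q_m))\in\prod_m\mathcal{K}_m:\ \sum_mD_k(Q_m,G_m)\le1\ \mbox{for some}\ T\in\mathcal{T}\Big\}.
\]
For $s>0$, define the {\em modulus}
\begin{equation}
\label{modulus}
\omega_k(s)=\min_{(\phi_m)}\Big\{\sup_{\mathcal{T}}\frac1\mu\sum_mW_m(1-\phi_m):\ \sup_{\mathcal{B}_k}\sum_mN_m(\phi_m)\le s\Big\},
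\end{equation}
where $\phi_m$ ranges over tests on $\mathcal{X}_m$. This is the least MDR of separate tests that make at most $s$ expected false discoveries throughout the neighborhood. The minimum is attained because the tests form a weak$^*$ compact subset of $L^\infty(\nu_m)$, and both suprema are lower semicontinuous. Finally, let
\[
\omega(s)=\sup_{k\ge1}\,(3/4)^k\omega_k(s).
\]

\section{Main Theorems and Two Classes of MDFs}

A {\em monitored process of scale $s$} assigns to every $m\in\mathcal{M}$ and $k\ge1$ a test $\phi_{mk}$ and a positive measurable function $y_{mk}$ on $\mathcal{X}_m$, called a monitor. We require real numbers $\gamma_{mk}$, with $\sum_m\gamma_{mk}\le2$ for each $k$, such that
\begin{itemize}
\item[(M1)] $Q(y_{mk})\le\exp\{\gamma_{mk}\}$ for all $Q\in\mathcal{Q}_{m1}$;
\item[(M2)] $\max\{Q(y_{mk}),e^{-2}\}\le\exp\{\gamma_{mk}-Q(\phi_{mk})/s\}$ for all $Q\in\mathcal{Q}_{m0}$.
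\end{itemize}
The sizes of the tests need not have a small sum. Instead, a true null must lower the mean of its monitor in proportion to the risk it creates.

Fix $\eps\in(0,1/4]$ and write $C_\eps=5+\log(1/\eps)$. Define the nested decisions
\[
\delta_m(k)=I\Big\{U_m\le\min_{j\le k}\phi_{mj}(X_m)\Big\},\qquad\delta_m(\infty)=0,
\]
and, with $\sup\emptyset=0$, the leave-one-out last crossing times
\begin{equation}
\kappa_m=1+\sup\Big\{k\ge1:\ \prod_{j\ne m}y_{jk}(X_j)<\eps\Big\}.
\end{equation}
Our two classes consist of the MDFs
\begin{equation}
\delta^\ddagger_m=\delta_m(\kappa_m)\qquad\mbox{and}\qquad
\delta^\star_m=\delta^\ddagger_m\,I\Big\{\sum_j\delta^\ddagger_j\ge\eps\mu/2\Big\}.
\end{equation}
A small product of monitors warns that the true nulls carry too much total size, and the procedure responds by moving to stricter tests.

A monitored process is {\em tuned} if, for every $k$,
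\begin{itemize}
\item[(T1)] $(\phi_{mk}:m\in\mathcal{M})$ attains the minimum in (\ref{modulus});
\item[(T2)] $G_m(y_{mk}^{-k})\le1$ for every $m$ and every target.
\end{itemize}
Tuned processes exist at every scale, by Lemma \ref{lem-tuned} below. We now state the two main results, whose proofs are in Section \ref{sec-proofs}.

\begin{theo}
\label{theo-FWER}
Let $q\in(0,1)$ and $s=q/C_\eps$. For every monitored process of scale $s$, the MDF $\delta^\ddagger$ strongly controls the FWER at $q$. If the process is tuned, then
\begin{equation}
\label{main-FWER}
\MDR(\delta^\ddagger)\le\frac{1}{(1-3\eps)^2}\,\RW\Big(\frac{\eps^3q}{C_\eps}\Big).
\end{equation}
Moreover, for $q\le1/16$,
\begin{equation}
\label{sandwich}
\tfrac15\,\omega(64q)\le\RW(q)\le3\,\omega(q/7).
\end{equation}
\end{theo}

The competitors in (\ref{main-FWER}) need not be monotone, symmetric or based on $p$-values. They may be randomized, and their validity may rest on exact knowledge of the alternatives. Since the comparison is multiplicative, it stays informative however small the optimal MDR is. Through (T1), the theorem selects both the tests and their sizes, which are the two choices left open in \cite{PHW}.

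\begin{theo}
\label{theo-FDR}
Let $q\in(0,1)$, $\mu\ge1$ and $s=\eps\mu q/(2C_\eps)$. For every monitored process of scale $s$, the MDF $\delta^\star$ strongly controls the FDR at $q$. If the process is tuned, then
\begin{equation}
\label{main-FDR}
\MDR(\delta^\star)\le\frac{1}{(1-3\eps)^3}\,\RD\Big(\frac{\eps^5q}{14C_\eps}\Big)+e^{-\mu/8}.
\end{equation}
\end{theo}

Thus the same moduli govern both problems, at a scale of order $q$ for the FWER and of order $q\mu$ for the FDR. The constant factor in the level is a real limitation of both theorems. Section \ref{sec-rep} shows that, for the FWER and normal means, its effect vanishes uniformly as $q\to0$. Section \ref{sec-last} shows that no constant factor suffices for the classes of \cite{PHW}.

\section{Proofs of the Main Theorems}
\label{sec-proofs}

We use the following form of Fan's minimax theorem \cite{Fan}. Let $\mathcal{A}$ be a compact convex subset of a Hausdorff topological vector space and let $\mathcal{B}$ be a convex set. If a real function $F$ on $\mathcal{A}\times\mathcal{B}$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal{A}}\sup_{\mathcal{B}}F=\sup_{\mathcal{B}}\min_{\mathcal{A}}F$.

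\subsection{Lemmas Common to Both Theorems}

\begin{lemm}
\label{lem-div}
For probability measures $Q$ and $G$,
\begin{equation}
\label{variational}
D_k(Q,G)=\sup_y\big\{Q(1-y)+G(1-y^{-k})/k\big\},
\end{equation}
where $y$ ranges over measurable functions bounded away from $0$ and $\infty$. Restricting to $1/L\le y\le L$, for $L\ge1$, lowers the supremum by at most $2/L$. The divergence $D_k$ is jointly convex and is subadditive over product measures. For every test $f$ and every $\eta\in(0,1)$,
\begin{equation}
\label{change}
Q(f)\le D_k(Q,G)/\eta+(1-\eta)^{-k}G(f).
\end{equation}
\end{lemm}

\begin{proof}
For $a,b\ge0$, the infimum of $ay+by^{-k}/k$ over $y>0$ is $(1+1/k)a^{k/(k+1)}b^{1/(k+1)}$. It is approached at $y=(b/a)^{1/(k+1)}\in[0,\infty]$, with $0/0=1$. Raising this value to $1/L$ costs at most $a/L$, and lowering it to $L$ costs at most $b/L$. Integration proves the first two claims.

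Joint convexity follows from (\ref{variational}). The integral defining $D_k$ lies in $[0,1]$ and is multiplicative over products, which gives subadditivity.

Taking $y=1-\eta I_B$ in (\ref{variational}) gives
\[
\eta Q(B)\le D_k(Q,G)+\frac{(1-\eta)^{-k}-1}{k}G(B)\le D_k(Q,G)+\eta(1-\eta)^{-k}G(B).
\]
Set $B=\{f>u\}$ and integrate over $u\in(0,1)$ to obtain (\ref{change}).
\end{proof}

\begin{lemm}
\label{lem-valid}
For any monitored process of scale $s$, the MDF $\delta^\ddagger$ has $E_\Pr(S_0)\le C_\eps s$ in every state.
\end{lemm}

\begin{proof}
For $m\in\mathcal{M}_0$ put $a_{mk}=E_\Pr\{\delta_m(k)\}/s$, and let $\lambda_k=\sum_{m\in\mathcal{M}_0}a_{mk}$. These numbers are nonincreasing in $k$, and $a_{mk}\le Q_m(\phi_{mk})/s$. By (I), (M1) and (M2), for $m\in\mathcal{M}_0$,
\[
e^{-2}E_\Pr\Big\{\prod_{j\ne m}y_{jk}(X_j)\Big\}\le\exp\Big\{\sum_j\gamma_{jk}-\lambda_k\Big\}\le e^{2-\lambda_k}.
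\]
On $\{\kappa_m\le k\}$ this product is at least $\eps$. Markov's inequality therefore gives $\Pr\{\kappa_m\le k\}\le f(\lambda_k)$, where $f(\lambda)=\min\{1,e^{4-\lambda}/\eps\}$.

The variable $\kappa_m$ is independent of $(X_m,U_m)$. Summing by parts, for any finite $K$,
\begin{align*}
\frac1s\sum_{m\in\mathcal{M}_0}E_\Pr[\delta_m^\ddagger I\{\kappa_m\le K\}]
&=\sum_{m\in\mathcal{M}_0}\sum_{k\le K}a_{mk}\Pr\{\kappa_m=k\}\\
&\le\sum_{k<K}(\lambda_k-\lambda_{k+1})f(\lambda_k)+\lambda_Kf(\lambda_K).
\end{align*}
Since $f$ is nonincreasing, the last expression is at most $\int_0^\infty f=C_\eps$. Let $K\to\infty$ and recall that $\delta_m(\infty)=0$.
\end{proof}

\begin{lemm}
\label{lem-tuned}
Any tests satisfying (T1) can be completed to a tuned process. Every tuned process of scale $s$ satisfies
\begin{equation}
\label{upper}
\MDR(\delta^\ddagger)\le\frac1{1-\eps}\sum_{k\ge1}\eps^{k-1}\omega_k(s).
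\end{equation}
\end{lemm}

\begin{proof}
Fix $k$. Take any $((N_m,Q_m))\in\prod_m\mathcal{K}_m$ and any target, and put $D=\sum_mD_k(Q_m,G_m)$. If $D>1$, mix $(N_m,Q_m)$ and $(0,G_m)$ with weights $1/D$ and $1-1/D$. By convexity the result lies in $\mathcal{B}_k$. Hence, whatever the value of $D$,
\[
\sum_mN_m(\phi_{mk})/s\le\max(1,D)\le1+D.
\]
The coordinates can be chosen separately, so
\begin{equation}
\label{separable}
\sum_m\Gamma_{mk}\le1,\qquad\Gamma_{mk}=\sup\{N(\phi_{mk})/s-D_k(Q,G)\}.
\end{equation}
Here the supremum is over $(N,Q)\in\mathcal{K}_m$ and over the $m$th marginals $G$ of targets.

On the weak$^*$ compact set of functions with $1/(2M)\le y\le2M$, consider
\[
F(y;N,Q,G)=N(\phi_{mk})/s+Q(y)-1+\{G(y^{-k})-1\}/k.
\]
This is affine in $(N,Q,G)$. Writing $y^{-k}$ as the supremum of its tangent lines shows that it is convex and weak$^*$ lower semicontinuous in $y$. By Lemma \ref{lem-div}, its minimum over $y$ is always at most $\gamma_{mk}\equiv\Gamma_{mk}+1/M$. The minimax theorem gives one $y^\circ$ with $F(y^\circ;N,Q,G)\le\gamma_{mk}$ for all $(N,Q,G)$.

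Let $c^k=\sup_GG((y^\circ)^{-k})$ and $y_{mk}=cy^\circ$. Then (T2) holds, $\sum_m\gamma_{mk}\le2$, and
\[
\max\{\log Q(y_{mk}),-2\}\le Q(y^\circ)-1+(c^k-1)/k\le\gamma_{mk}-N(\phi_{mk})/s.
\]
The choices $(N,Q)=(0,Q)$ and $(N,Q)=(Q,Q)$ give (M1) and (M2).

Under a target, (T2) and Markov's inequality show that $\prod_{j\ne m}y_{jk}(X_j)<\eps$ has probability at most $\eps^k$. Thus $\kappa_m\ge k$ has probability at most $\eps^{k-1}/(1-\eps)$, and $\kappa_m$ is almost surely finite. Consequently, almost surely,
\[
1-\delta_m^\ddagger\le\sum_{k\ge1}I\{U_m>\phi_{mk}(X_m)\}\,I\{\kappa_m\ge k\}.
\]
The variable $\kappa_m$ is independent of $X_m$, $U_m$ and the truth of $H_{m0}$, taken together. Summing over $m\in\mathcal{M}_1$, taking expectations and using (T1) yields (\ref{upper}).
\end{proof}

The proof used the constraint in (\ref{modulus}) only through its consequence (\ref{separable}). One may therefore minimize subject to (\ref{separable}) instead, with the same guarantees. For each $k$, a single Lagrange multiplier then splits the program into $M$ problems, each involving one hypothesis.

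The next lemma is the lower bound for arbitrary MDFs.

\begin{lemm}
\label{lem-lower}
Let $k\ge1$ and $s>0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $s\le1/\eps$, and $\delta$ strongly controls the FWER at $\eps^3s$;
\item[(b)] $s\le\mu$, $k\le\mu$, and $\delta$ strongly controls the FDR at $\eps^4s/(7\mu)$.
\end{itemize}
Then $\MDR(\delta)\ge(1-2\eps^2)(1-3\eps)(1-\eps)^k\omega_k(s)$.
\end{lemm}

\begin{proof}
We may assume $z\equiv\omega_k(s)>0$. Put $\Lambda=s/(\mu z)$ and $\theta=\eps^2$, and fix $s'\in(0,s)$.

{\em Step 1: a nearly least favorable pair.} Every collection of tests satisfies
\[
\sup_{\mathcal{T}\times\mathcal{B}_k}\sum_m\{\Lambda W_m(1-\phi_m)+N_m(\phi_m)\}\ge s.
\]
Indeed, the first terms suffice if the collection is feasible in (\ref{modulus}), and the second terms suffice if it is not. The set $\mathcal{B}_k$ is convex, because $D_k$ is jointly convex. The minimax theorem thus gives a target $T'$ and an element $((N_m^\circ,Q_m^\circ))$ of $\mathcal{B}_k$ with
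\begin{equation}
\label{overlap}
\sum_m\int\min\{\Lambda\dot W_m',\dot N_m^\circ\}\,d\nu_m\ge s'.
\end{equation}
Let $T''$ be a target with $\sum_mD_k(Q_m^\circ,G_m'')\le1$.

{\em Step 2: dilution.} From now on $((W_m,G_m))$ denotes the target $(1-2\theta)T'+2\theta T''$, and
\[
Q_m=(1-2\theta)G_m'+\theta G_m''+\theta Q_m^\circ.
\]
Joint convexity gives $\sum_mD_k(Q_m,G_m)\le\theta$.

Draw a state at random by selecting, independently over $m$, a component of the finite mixture $Q_m$ together with its null or alternative label. The error bound for $\delta$ continues to hold under this prior. The whole null part $N_m$ of $Q_m$ satisfies
\begin{equation}
\label{nullpart}
N_m\ge\theta N_m^\circ\qquad\mbox{and}\qquad N_m\ge(G_m-W_m)/2.
\end{equation}
Multiplying the integrands in (\ref{overlap}) by a suitable constant, at most $\theta$, produces functions $u_m\ge0$ with
\begin{equation}
\label{marks}
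\sum_m\int u_m\,d\nu_m=\theta s',\qquad u_m\le\dot N_m,\qquad u_m\le\frac{\theta\Lambda}{1-2\theta}\dot W_m.
\end{equation}

{\em Step 3: use of error control.} Write $Q_{-m}$ and $G_{-m}$ for the product measures over $j\ne m$, and $\bar\delta_m(x)$ for the mean of $\delta_m$ over the randomizers. We claim that there are measures $V_m\le Q_{-m}$, each of mass at least $1-\eps$, such that
\begin{equation}
\label{claim}
\sum_m\iint\bar\delta_m\,u_m\,d\nu_m\,dV_m\le\eps^3s.
\end{equation}

In case (a), independently mark each true null $m$ with conditional probability $u_m(X_m)/\dot N_m(X_m)$. Let $V_m$ have density $\prod_{j\ne m}(\dot Q_j-u_j)$. Its mass is at least $1-\theta s\ge1-\eps$. The left side of (\ref{claim}) is the probability that exactly one hypothesis is marked and that it is rejected. This is at most the FWER.

In case (b), let $\ell_m=\dot N_m(X_m)/\dot Q_m(X_m)$ be the posterior probability of $H_{m0}$, and put $v_m=u_m(X_m)/\dot Q_m(X_m)\le\ell_m$. Define
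\[
Y=\sum_jI\{\ell_j<1/8\},\qquad Z_m=\sum_{j\ne m}\big(8v_j+I\{\ell_j<1/8\}\big).
\]
We have $S\le8\sum_m\delta_m\ell_m+Y$. With $0/0=0$, the map $x\mapsto x/(8x+Y)$ is nondecreasing. Hence the posterior mean of the false discovery proportion satisfies
\begin{equation}
\label{postFDP}
\frac{\sum_m\delta_m\ell_m}{S}\ge\frac{\sum_m\delta_mv_m}{8\sum_m\delta_mv_m+Y}\ge\sum_m\frac{\delta_mv_m}{8+Z_m},
\end{equation}
where the last step uses $8v_m+I\{\ell_m<1/8\}\le8$.

Let $B_j=\{\dot N_j<\dot Q_j/8\}$. By (\ref{nullpart}), $G_j(B_j)\le p_j+Q_j(B_j)/4$. By (\ref{change}) with $\eta=1/(2k)$, we also have $Q_j(B_j)\le2kD_k(Q_j,G_j)+2G_j(B_j)$. Together these give $Q_j(B_j)\le4kD_k(Q_j,G_j)+4p_j$, and so
\[
E(Z_m)\le8\theta s+4k\theta+4\mu\le5\mu.
\]
Let $V_m$ be the restriction of $Q_{-m}$ to $\{Z_m\le5\mu/\eps\}$, which has mass at least $1-\eps$. On this set $8+Z_m\le7\mu/\eps$, since $\mu\ge k\ge1$. Taking expectations in (\ref{postFDP}) now proves (\ref{claim}).

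{\em Step 4: change of measure.} Subadditivity gives $D_k(Q_{-m},G_{-m})\le\eps^2$. For fixed $x_m$, apply (\ref{change}) with $\eta=\eps$ to the test $1-\bar\delta_m$, obtaining
\[
1-\eps\le V_m(\bar\delta_m)+Q_{-m}(1-\bar\delta_m)\le V_m(\bar\delta_m)+\eps+(1-\eps)^{-k}G_{-m}(1-\bar\delta_m).
\]
Integrate against $u_m\,d\nu_m$ and sum over $m$. By (\ref{marks}), (\ref{claim}) and $\Lambda\mu=s/z$,
\[
(1-2\eps)\theta s'\le\eps\theta s+\frac{\theta s\,\MDR(\delta)}{(1-\eps)^k(1-2\theta)z}.
\]
Letting $s'\uparrow s$ completes the proof.
\end{proof}

\subsection{Of Theorem \ref{theo-FWER}}

\begin{proof}
By Lemma \ref{lem-valid}, $\Pr\{S_0\ge1\}\le E_\Pr(S_0)\le q$. Let $\delta$ strongly control the FWER at $\eps^3s$. Since $s<1$, Lemma \ref{lem-lower}(a) applies for every $k$. Inserting it into (\ref{upper}) and summing the geometric series gives
\begin{equation}
\label{series}
\MDR(\delta^\ddagger)\le\frac{\MDR(\delta)}{(1-\eps)(1-2\eps)(1-2\eps^2)(1-3\eps)}\le\frac{\MDR(\delta)}{(1-3\eps)^2}.
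\end{equation}
This proves (\ref{main-FWER}).

For (\ref{sandwich}) take $\eps=1/4$. Lemma \ref{lem-lower}(a) with $s=64q\le4$ gives $\RW(q)\ge(7/32)\omega(64q)$. Since $C_{1/4}<7$, a tuned process of scale $q/7$ controls the FWER at $q$. By (\ref{upper}), its MDR is at most
\[
\frac43\sum_{k\ge1}4^{1-k}(4/3)^k\omega(q/7)=\frac83\,\omega(q/7).
\]
Both inequalities in (\ref{sandwich}) follow.
\end{proof}

\subsection{Of Theorem \ref{theo-FDR}}

\begin{proof}
The MDF $\delta^\star$ makes either no discoveries or at least $\eps\mu/2$. By Lemma \ref{lem-valid}, its FDR is at most $2C_\eps s/(\eps\mu)=q$.

The MDFs $\delta^\star$ and $\delta^\ddagger$ differ only when the latter makes fewer than $\eps\mu/2$ discoveries. If also $|\mathcal{M}_1|\ge\mu/2$, then $\delta^\ddagger$ already misses at least $(1-\eps)|\mathcal{M}_1|$ of the false nulls. Under a target, the event $|\mathcal{M}_1|<\mu/2$ has probability at most $e^{-\mu/8}$ by Chernoff's bound. Therefore
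\[
\MDR(\delta^\star)\le\MDR(\delta^\ddagger)/(1-\eps)+(\eps/2)e^{-\mu/8}.
\]

Let $\delta$ strongly control the FDR at $\eps^5q/(14C_\eps)=\eps^4s/(7\mu)$. In (\ref{upper}), use Lemma \ref{lem-lower}(b) for $k\le\mu$, and $\omega_k(s)\le1$ for $k>\mu$. Summing as in (\ref{series}),
\[
\MDR(\delta^\star)\le\frac{\MDR(\delta)}{(1-\eps)(1-3\eps)^2}+\frac{\eps^{\lfloor\mu\rfloor}}{(1-\eps)^3}+\frac\eps2e^{-\mu/8}.
\]
Since $\eps^{\lfloor\mu\rfloor-1}\le e^{1/4}e^{-\mu/8}$ and $\eps\le1/4$, the last two terms total at most $4\eps e^{-\mu/8}$. This proves (\ref{main-FDR}).
\end{proof}

\section{Representations in Terms of $P$-Values and ROC Functions}
\label{sec-rep}

Suppose that $\mathcal{Q}_{m0}=\{Q_{m0}\}$ and $\mathcal{G}_{m1}=\{G_{m1}\}$. The constraint in (\ref{modulus}) then involves only the sizes $Q_{m0}(\phi_m)$. We may thus take $\phi_{mk}$ to be the Neyman--Pearson test of some size $t_{mk}$. With $P_m$ the associated randomized $p$-value,
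\begin{equation}
\delta_m^\ddagger=I\{P_m\le A_m(\kappa_m)\}\ \mbox{ a.s.},\qquad A_m(k)=\min_{j\le k}t_{mj}.
\end{equation}
This is the size-function form of \cite{PHW}, with $\kappa_m$ as the crossing time.

Assume further that $\mathcal{Q}_{m1}=\{G_{m1}\}$ and $p_m=1$, which gives the power criterion of \cite{PHW11,SPOT}. Let $\rho_m$ be the receiver operating characteristic (ROC) function of the Neyman--Pearson tests, and put
\[
h_{mk}(\beta)=D_k\big(\beta Q_{m0}+(1-\beta)G_{m1},\,G_{m1}\big),\qquad0\le\beta\le1.
\]
Program (\ref{modulus}) maximizes $\sum_m\rho_m(t_m)$ subject to
\begin{equation}
\sum_m\beta_mt_m\le s\quad\mbox{whenever}\quad\sum_mh_{mk}(\beta_m)\le1.
\end{equation}
By comparison, optimal Bonferroni weighting \cite{Spj} imposes the first inequality at $\beta_m\equiv1$.

For $M$ identical problems, with null law $Q_0$ and alternative law $G$, convexity of $h_k$ and concavity of $\rho$ give the closed form
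\begin{equation}
\omega_k(s)=1-\rho(\min\{1,s/n_k\}),\qquad n_k=M\max\{\beta:\ Mh_k(\beta)\le1\}.
\end{equation}
The multiplicity that must be paid for is therefore $n_k$, the number of true nulls that can go unnoticed among the alternatives.

The orders $k\ge2$ cannot be dropped from (\ref{sandwich}). Let $Q_0=U[0,1]$ and $G=(1-1/M)U[0,b]+(1/M)U[0,1]$, where $b\le1/2$. Inequality (\ref{change}) with $f=I_{(b,1]}$ and $\eta=1/2$ gives $n_1\le8$. Hence $\omega_1(s)\le1/M$ for all $s\ge8b$.

On the other hand, $kD_k$ is at most the Kullback--Leibler divergence, and hence at most the $\chi^2$ divergence. Here this gives $h_k(\beta)\le\beta^2M/k$, so $n_k\ge\min(M,\sqrt k)$. Since $\rho(t)\le t/b$, we have $\omega_k(64q)\ge1/2$ once $\min(M,\sqrt k)\ge128q/b$. For fixed $b$ and $q\le1/16$, the optimum $\RW(q)$ thus stays bounded away from zero as $M\to\infty$. As $b$ may be any small multiple of $q$, the Hellinger modulus $\omega_1$ alone gives the wrong order.

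For normal means, we can compare procedures at the same level.

\begin{coro}
Let $\mathcal{Q}_{m0}=\{N(0,1)\}$ and $\mathcal{G}_{m1}=\{N(\xi_m,1)\}$ with $\xi_m>0$. Take $\eps=\{\log(1/q)\}^{-1/2}$. As $q\to0$, the tuned MDF of Theorem \ref{theo-FWER} satisfies
\[
\MDR(\delta^\ddagger)-\RW(q)=O\Big(\frac{\log\log(1/q)}{\sqrt{\log(1/q)}}\Big),
\]
uniformly in $M$, the $\xi_m$, the $p_m$ and the families $\mathcal{Q}_{m1}$.
\end{coro}

\begin{proof}
Put $s_0=q/C_\eps$, $s_1=q/\eps^3$ and $r=s_1/s_0$, with $q$ so small that $\eps\le1/4$ and $s_1<1/4$. Lemmas \ref{lem-tuned} and \ref{lem-lower}(a) give
\[
\MDR(\delta^\ddagger)\le\omega_1(s_0)+4\eps,\qquad\RW(q)\ge\omega_1(s_1)-5\eps.
\]
The collection with $m$th coordinate $(Q_{m0}/2,(Q_{m0}+G_m)/2)$ and other coordinates $(0,G_j)$ lies in $\mathcal{B}_1$. Hence tests that are feasible at scale $s_1$ have sizes $t\le2s_1$. Dividing these sizes by $r$ gives Neyman--Pearson tests that are feasible at scale $s_0$.

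Let $z_t$ be the upper $t$-quantile of $N(0,1)$. The normal hazard rate at $x$ exceeds $x$, so each power falls by at most $z_{t/r}-z_t\le(\log r)/z_{2s_1}$. The difference in the statement is therefore at most $9\eps+(\log r)/z_{2s_1}$, which has the stated order.
\end{proof}

\section{Relation to Other Approaches to Optimal MDFs}
\label{sec-last}

We first show that the original crossing times cannot give Theorems \ref{theo-FWER} and \ref{theo-FDR}. Let $P_m$ be any $p$-value based on $(X_m,U_m)$ that is uniform under $H_{m0}$. Let the $A_m$ be continuous increasing bijections of $[0,1]$, and put $\alpha_m=A_m^{-1}(P_m)$. The MDFs $\delta^\dagger$ and $\delta^*$ of \cite{PHW} reject when $\alpha_m\le\alpha^\dagger$ and $\alpha_m\le\alpha^*$, respectively, where, with $\inf\emptyset=1$,
\begin{align*}
\alpha^\dagger&=\inf\Big\{\alpha:\ \prod_{j:\,\alpha_j\ge\alpha}[1-A_j(\alpha)]<1-q\Big\},\\
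\alpha^*&=\sup\Big\{\alpha:\ \sum_jA_j(\alpha)\le q\sum_jI\{\alpha_j\le\alpha\}\Big\}.
\end{align*}

\begin{prop}
Let $0<q'\le q\le1/4$ and $\eta\in(0,1)$. Let every null law be $U[0,1]$, every alternative law be $G$, and $p_m=1$. The following hold for all choices of the $P_m$ and $A_m$.
\begin{itemize}
\item[(i)] If $G=(1-\eta)U[0,q']+\eta U[0,1/2]$, then $\RW(q')\le\eta$, whereas $\MDR(\delta^\dagger)\ge1-2/(\eta q'M)$.
\item[(ii)] If $G=U[0,1/2]$, then $\RD(1/(2M))=0$, whereas $\MDR(\delta^*)\ge1-36/M$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Reject $H_{m0}$ when $X_m\le q'$ and all other $X_j\le1/2$. With $n$ true nulls the FWER is at most $nq'2^{1-n}\le q'$, and the MDR is at most $\eta$.

For $\delta^\dagger$, let $T_m$ be the value of $A_m(\alpha^\dagger)$ computed with $\alpha_m$ replaced by $1$. It is independent of $P_m$. The original and modified products agree on $[0,\alpha_m]$. Hence $H_{m0}$ is retained exactly when $P_m>T_m$, and in that case $T_m=A_m(\alpha^\dagger)$. Left-continuity of the products gives $T_m\le q$ and
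\[
\sum_mT_mI\{P_m>T_m\}\le-\log(1-q)\le1.
\]
Under $G$, a test of size $t\le1/4$ accepts with probability at least $\eta/2$ and rejects with probability at most $t/q'$. So $\sum_mE(T_m)\le2/\eta$, and the expected number of discoveries is at most $2/(\eta q')$.

(ii) Reject everything when all $X_j\le1/2$, and nothing otherwise. The MDR is zero, and with $n$ true nulls the FDR is $(n/M)2^{-n}\le1/(2M)$.

If $\delta^*$ makes $n\ge1$ discoveries, then at least $n$ of the $\alpha_j$ are at most $a_n$, where $\sum_jA_j(a_n)=qn$. Under the target, this count is a sum of independent indicators with mean at most $2qn\le n/2$. By Chernoff's bound, the expected number of discoveries is at most $\sum_nne^{-n/6}\le36$.
\end{proof}

Several ingredients of our argument come from elsewhere. Separating convex sets of product measures by a product statistic goes back to Le Cam \cite{LeCam} and Birg\'e \cite{Birge}. The description of an optimal risk by a Hellinger modulus is due to Donoho and Liu \cite{DL}, and the saddle-point use of formulas like (\ref{variational}) follows Juditsky and Nemirovski \cite{JN}. Calibrating a test over plausible nuisance values only is the idea of \cite{BB}. The monitors play a role similar to that of null-proportion estimators \cite{STS}, whose leave-one-out forms are studied in \cite{IWR}. What is added here is the modulus (\ref{modulus}), the lower bound for all MDFs, and a crossing time that combines all orders $k$ at a cost independent of their number.

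Other optimality theories restrict the procedures or the model. Monotone procedures are treated in \cite{LRS,LD}. Minimax rates and boundaries for Gaussian and related sequence models are found in \cite{FLR,RRJW,ACR}. FDR optimality in two-groups or grouped models is studied in \cite{SC,HR,Durand}. Within their own settings, several of these results are sharper than ours, as are the exact solutions in \cite{RHPA,SPOT}.

Our results leave the exact optimum at a given level undetermined. The constants have not been optimized, and they are too large to certify near-optimality at a level such as $0.05$, although the error control itself involves no approximation. Tuning also requires the targets to be specified, and both bounds use (I). Smaller constants, targets learned from the data, and dependent observations remain open problems.

\begin{thebibliography}{99}

\bibitem{ACR} Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. {\em Ann. Statist.} {\bf 52}, 1564--1591.

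\bibitem{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. {\em J. Roy. Statist. Soc. B} {\bf 57}, 289--300.

\bibitem{BB} Berger, R. L. and Boos, D. D. (1994). $P$ values maximized over a confidence set for the nuisance parameter. {\em J. Amer. Statist. Assoc.} {\bf 89}, 1012--1016.

\bibitem{Birge} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\em Z. Wahrsch. Verw. Gebiete} {\bf 65}, 181--237.

\bibitem{DL} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. {\em Ann. Statist.} {\bf 19}, 633--667.

\bibitem{SPOT} Dubey, P. and Huo, X. (2026). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986.

\bibitem{BOOST} Dubey, P. and Huo, X. (2026). BOOST: power-optimal strong-FWER testing for block-structured multiplicity. arXiv:2605.27664.

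\bibitem{Durand} Durand, G. (2019). Adaptive $p$-value weighting with power optimality. {\em Electron. J. Statist.} {\bf 13}, 3336--3385.

\bibitem{Fan} Fan, K. (1953). Minimax theorems. {\em Proc. Nat. Acad. Sci. USA} {\bf 39}, 42--47.

\bibitem{FLR} Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2016). Family-wise separation rates for multiple testing. {\em Ann. Statist.} {\bf 44}, 2533--2563.

\bibitem{HR} Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. {\em J. Roy. Statist. Soc. B} {\bf 83}, 133--155.

\bibitem{IWR} Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

\bibitem{JN} Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. {\em Ann. Statist.} {\bf 37}, 2278--2300.

\bibitem{LeCam} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\em Ann. Statist.} {\bf 1}, 38--53.

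\bibitem{LRS} Lehmann, E. L., Romano, J. P. and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. {\em Ann. Statist.} {\bf 33}, 1084--1108.

\bibitem{LD} Li, L. and Dong, Y. (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.

\bibitem{PHW} Pe\~na, E. A., Habiger, J. D. and Wu, W. (2010). Classes of multiple decision functions strongly controlling FWER and FDR. arXiv:1007.2612.

\bibitem{PHW11} Pe\~na, E. A., Habiger, J. D. and Wu, W. (2011). Power-enhanced multiple decision functions controlling family-wise error and false discovery rates. {\em Ann. Statist.} {\bf 39}, 556--583.

\bibitem{RRJW} Rabinovich, M., Ramdas, A., Jordan, M. I. and Wainwright, M. J. (2020). Optimal rates and tradeoffs in multiple testing. {\em Statist. Sinica} {\bf 30}, 741--762.

\bibitem{RvW} Roquain, E. and van de Wiel, M. A. (2009). Optimal weighting for false discovery rate control. {\em Electron. J. Statist.} {\bf 3}, 678--711.

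\bibitem{RHPA} Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. {\em J. Roy. Statist. Soc. B} {\bf 84}, 1105--1128.

\bibitem{Spj} Spj{\o}tvoll, E. (1972). On the optimality of some multiple comparison procedures. {\em Ann. Math. Statist.} {\bf 43}, 398--411.

\bibitem{STS} Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. {\em J. Roy. Statist. Soc. B} {\bf 66}, 187--205.

\bibitem{SC} Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. {\em J. Amer. Statist. Assoc.} {\bf 102}, 901--912.

\end{thebibliography}

\end{document}
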